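# How Many Penalty Parameters Can Be Tuned in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaged cross-validation over $J$ penalty parameters costs roughly $J/n$ in risk, provided that its non-convex loss is minimized globally. We ask when this guarantee is available in polynomial time, for penalized linear regression with bounded responses and polynomially bounded features, penalties and parameter ranges. For quadratic penalties we minimize the loss globally, to within $1/n$, in time $n^{O(1)}(\log n)^{O(J)}$. Our lower bounds are worst-case and assume that sparse parities with noise are hard to learn. They show that once $J\gg\log n/\log\log n$, no polynomial-time estimator is uniformly consistent over quadratic problems with oracle risk $O(1/n)$. If these problems also have a linear regression function, controlled leverage and non-degenerate noise, the best polynomial-time rate exponent drops from $1$ to $2/3$ at this threshold, and to $0$ once $J\gg\log n$. If the noise may vanish on part of the design, the near-parametric rate is lost at the first threshold even with one ridge parameter per group of covariates, and it is lost as soon as $J\to\infty$ with one elastic net parameter per group.

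---

The note *Almost-Cross-Validation Theorem* [1] uses a result of Lecué and Mitchell [2] to show that tuning $J$ penalty parameters adds a near-parametric term to the oracle risk. Feng and Simon [3] use such bounds to answer Bengio's question [4] of how many hyper-parameters are too many, and find that $J$ may grow like a power of $n$. They also point out a drawback: the theory needs a global minimizer of the validation loss. Here we ask whether any efficient estimator, based on cross-validation or not, can deliver the same guarantee.

The data $D$ consist of $n\ge3$ independent copies of $(x,y)\in\mathbb R^p\times[-1,1]$, where
$$y=g^*(x)+\epsilon,\qquad E[\epsilon\mid x]=0,\qquad x\sim\mu .$$
For functions, $\|\cdot\|$ is the $L_2(\mu)$ norm and $\|\cdot\|_T$ is the empirical norm on a sample $T$. The model fitted to $T$ is
$$\hat g_T(x|\lambda)=x^\top\hat\theta_T(\lambda),\qquad \hat\theta_T(\lambda)=\arg\min_\theta\ \|y-x^\top\theta\|_T^2+\sum_{j=1}^J\lambda_jP_j(\theta).$$

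Fix an integer $b\ge5$ and let $\Lambda=[n^{-b},n^b]^J$. We require $p\le n^b$, $\|x\|_2\le n^b$ and $J\le n$. All inputs are rationals of at most $n^b$ bits. The letter $C$ denotes constants that depend only on $b$. We consider three families of penalties.

- *Quadratic:* $P_j(\theta)=\theta^\top A_j\theta$, with $0\preceq A_j\preceq n^bI$ and $\sum_jA_j\succeq n^{-b}I$.
- *Multiple ridge:* $P_j(\theta)=\|\theta^{(j)}\|_2^2$, for a partition of the coordinates into $J$ groups. This is a special quadratic family.
- *Multiple elastic net:* $P_j(\theta)=\|\theta^{(j)}\|_1+\|\theta^{(j)}\|_2^2$.

The last two are leading examples in [3]. All three satisfy the Lipschitz condition of [1] with a constant polynomial in $n$ (Lemma 5.1). We call a quadratic problem *regular* if $g^*$ is linear and, almost surely,
$$\operatorname{Var}(y\mid x)\ge\tfrac12,\qquad x^\top\Sigma^{+}x\le n/\log^2n,\qquad\text{where }\Sigma=E[xx^\top].$$

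Divide $D$ into $K\ge2$ folds $D_k$ of size $n_V$, whose complements $D_{-k}$ have size $n_T$. Define
$$\mathrm{CV}(\lambda)=\frac1K\sum_{k=1}^K\|y-\hat g_{D_{-k}}(\cdot|\lambda)\|_{D_k}^2,\qquad R(\lambda)=E\|\hat g_{D_{-1}}(\cdot|\lambda)-g^*\|^2,\qquad R^*=\min_{\lambda\in\Lambda}R(\lambda).$$
Given a selected $\tilde\lambda$, the estimator $\hat g_{MCV}$ averages the $K$ fits $\hat g_{D_{-k}}(\cdot|\tilde\lambda)$, each truncated to $[-1,1]$. The truncation replaces the boundedness assumption of [1].

In the lower bounds, an *estimator* is any randomized algorithm that receives the penalties, the data and a point $x$, and returns a prediction $\hat g(x)$. It need not select a value of $\lambda$. Its risk is $E\|\hat g-g^*\|^2$.

Our complexity assumption concerns sparse parities with noise. For $s=\{s_1,\dots,s_w\}\subset\{1,\dots,L\}$, let $\chi_s(z)=\prod_hz_{s_h}$. A *noisy example* is a uniform $z\in\{\pm1\}^L$ together with the label $\chi_s(z)$, flipped independently with probability $1/4$.

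**Assumption SPN.** For every $c$ there is a $w$ such that no randomized algorithm with running time $L^c$ recovers $s$ from noisy examples with probability $2/3$, for all $s$ of size $w$ and all large $L$.

This is a standard problem in learning theory [5]. Known algorithms, such as that of [6], take time $L^{\Theta(w)}$. The assumption asks only that the exponent be unbounded in $w$.

To summarize the results, fix $K$ and consider the problems with at most $J=J(n)$ penalties and $R^*\le C_0/n$, where $C_0$ is the absolute constant of Theorem 3. The table gives the supremum of those $\beta$ for which some polynomial-time estimator has risk $O(n^{-\beta})$ on all of them, under Assumption SPN.

| Family | $J=O(1)$ | $1\ll J\lesssim\frac{\log n}{\log\log n}$ | $\frac{\log n}{\log\log n}\ll J\lesssim\log n$ | $J\gg\log n$ |
|---|---|---|---|---|
| Quadratic | $1$ | $1$ | $0$ | $0$ |
| Regular quadratic | $1$ | $1$ | $2/3$ | $0$ |
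| Multiple ridge | $1$ | $1$ | $\le1/2$ | $\le1/2$ |
| Multiple elastic net | $1$ | $\le1/2$ | $\le1/2$ | $\le1/2$ |

No entry can exceed $1$, since each family includes the estimation of a mean. Without a time limit, cross-validation attains the exponent $1$ whenever $J=n^{o(1)}$. The bounds of $1/2$ use noise that vanishes on part of the design.

**Earlier work.** The cross-validation loss can have several local minima even for one ridge parameter [7]. The best bounds we know for minimizing it to accuracy $1/n$ are $n^{O(J)}$. They come from certified grids [8, 9], or from treating the loss as a rational function of $\lambda$, as in [10]. Sharma [11] studies the worst-case hardness of validation tuning, including for the lasso. Hardness of this optimization problem does not limit other estimators. In sparse regression, computational lower bounds are known for estimators with sparse output [12] and, with a quadratic gap in sample size, for arbitrary estimators [13]. Those results do not identify a threshold in $J$.

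Our proofs borrow several ideas. Power series for affinely parametrized positive operators are used for parametric differential equations [14]. Lower bounds for arbitrary predictors from cryptographic problems go back to [15]. Computing by products of permutations is due to Barrington [16], and turning one noisy bit into many observations is a device from average-case reductions [17].

## 1 Theorem 1 for global minimization

**Theorem 1.** *Suppose the penalties are quadratic. A deterministic algorithm with running time $n^C(\log n)^{CJ}$ returns $\tilde\lambda\in\Lambda$ with*
$$\mathrm{CV}(\tilde\lambda)\le\min_{\lambda\in\Lambda}\mathrm{CV}(\lambda)+\frac1n .$$
*For all $a\in(0,1]$, the resulting estimator satisfies*
$$E\|\hat g_{MCV}-g^*\|^2\le(1+a)R^*+\frac{CJ\log n}{a\,n_V}.$$

The running time is polynomial when $J=O(\log n/\log\log n)$. The algorithm uses real algebraic geometry, and we do not claim that it is practical.

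**Proof**

**1. Replace the loss by polynomials of logarithmic degree**

Divide $[n^{-b},n^b]$ into at most $C\log n$ intervals whose endpoints have ratio at most $2$. Their products divide $\Lambda$ into $(C\log n)^J$ boxes. Fix a box with center $c$. On it, $|\lambda_j-c_j|\le c_j/3$ for all $j$.

For a training set $T=D_{-k}$, let $\hat\Sigma$ and $v$ be the empirical means of $xx^\top$ and $yx$. Put
$$H=\hat\Sigma+\sum_jc_jA_j,\qquad G(\lambda)=\sum_j(\lambda_j-c_j)A_j .$$
The $A_j$ are positive semidefinite, so $-H/3\preceq G(\lambda)\preceq H/3$ on the box, whatever the value of $J$. Therefore
$$\hat\theta_T(\lambda)=(H+G(\lambda))^{-1}v=\sum_{i\ge0}\big(-H^{-1}G(\lambda)\big)^iH^{-1}v .$$
The $i$th term equals $H^{-1/2}(-H^{-1/2}GH^{-1/2})^iH^{-1/2}v$. Since $H\succeq n^{-2b}I$, its norm is at most $3^{-i}n^{3b}$.

Truncate each series at $m=\lceil C\log n\rceil$ and substitute it into $\mathrm{CV}$. This gives a polynomial $Q$ of degree at most $2m$ with $|Q-\mathrm{CV}|\le1/(8n)$ on the box.

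The polynomial has at most $(2m+1)^J$ coefficients. The inputs, the center $c$ and the entries of all the $H^{-1}$ have a common denominator with $n^C$ bits. Each term of the series is the previous one times a linear matrix polynomial. So the coefficients have $n^C$ bits and can be computed exactly in time $n^C(\log n)^{CJ}$.

**2. Minimize each polynomial**

We use Renegar's theorem [18, Theorem 1.1]. It decides whether a system of $r$ polynomial equations and inequalities of degree at most $d$ in $u$ real variables has a solution. The number of bit operations is $(rd)^{O(u)}$ times a polynomial in the bit length of the coefficients.

A sub-box $\prod_j[l_j,r_j]$ contains a point with $Q\le t$ exactly when there are $\lambda,\xi\in\mathbb R^J$ with
$$Q(\lambda)\le t,\qquad\sum_j\big((\lambda_j-l_j)(r_j-\lambda_j)-\xi_j^2\big)^2=0 .$$
This system has two polynomials in $2J$ variables, so one test takes time $n^C(\log n)^{CJ}$.

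Bisection finds a feasible $t$ within $1/(8n)$ of the minimum of $Q$ on the box. Next, halve the box repeatedly, keeping a feasible half each time, until its diameter is $n^{-C}$. Round one of its corners to a fixed grid in $\Lambda$ of mesh $n^{-C}$. By Lemma 5.1, $\mathrm{CV}$ has a polynomial Lipschitz constant. For $C$ large enough, the resulting point is thus within $1/n$ of optimal on the original box. Return the best of these points over all boxes.

**3. Bound the risk**

The output lies in a fixed grid with at most $n^{CJ}$ points. Apply Lemma 5.2 with $\Delta=1/n$ and with $\lambda_0$ a minimizer of $R$. ∎

## 2 Theorem 2 for a coarse grid

**Theorem 2.** *Suppose the problem is regular quadratic, and let $\varepsilon\in(0,1]$. There is a fixed grid of at most $(C/\varepsilon)^J$ points such that cross-validation over this grid gives*
$$E\|\hat g_{MCV}-g^*\|^2\le Cn^\varepsilon\Big(R^*+\frac1n\Big)^{2/3}+\frac{CJ\log(C/\varepsilon)}{n_V}.$$

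For fixed $\varepsilon$, this takes polynomial time when $J=O(\log n)$.

**Proof**

**1. Choose a grid point that undersmooths**

Let $\gamma=\lceil n^{\varepsilon/2}\rceil$. In each coordinate, the grid consists of the integer powers of $\gamma$ in $[n^{-b-2},n^b]$.

Put $\bar R=R^*+1/n$. The risk of $\hat g_{MCV}$ is at most $4$, so we may assume $\bar R\le1$. Let $\rho=\bar R^{-1/6}\in[1,n^{1/6}]$, and let $\lambda$ attain $R^*$. Some grid point $\lambda'$ satisfies
$$\frac{\lambda_j}{\rho\gamma}\le\lambda_j'\le\frac{\lambda_j}{\rho}\qquad\text{for all }j .$$
By Lemma 5.2, it suffices to prove $R(\lambda')\le C\gamma^2\bar R^{2/3}$.

**2. Compare the in-sample errors**

Condition on the covariates of $T=D_{-1}$. The fitted values are $S_\lambda y$, for a symmetric matrix $0\preceq S_\lambda\preceq I$. The conditional mean of $\|\hat g_T(\cdot|\lambda)-g^*\|_T^2$ is $B_\lambda^2+V_\lambda$, where
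$$B_\lambda=\|(I-S_\lambda)g^*\|_T,\qquad\frac{\operatorname{tr}S_\lambda^2}{2n_T}\le V_\lambda\le\frac{\operatorname{tr}S_\lambda^2}{n_T}.$$

We have $\hat\Sigma+\sum_j\lambda_j'A_j\succeq(\hat\Sigma+\sum_j\lambda_jA_j)/(\rho\gamma)$, so $S_{\lambda'}\preceq\rho\gamma S_\lambda$. Comparing eigenvalues gives
$$V_{\lambda'}\le2\rho^2\gamma^2V_\lambda .$$

Let $\theta_\lambda$ be the fit at $\lambda$ to the noiseless responses. Its first-order condition gives
$$\sum_j\lambda_jP_j(\theta_\lambda)=\langle S_\lambda g^*,(I-S_\lambda)g^*\rangle_T\le B_\lambda .$$
Using $\theta_\lambda$ as a competitor in the noiseless problem at $\lambda'$, we obtain
$$B_{\lambda'}^2\le B_\lambda^2+B_\lambda/\rho .$$

**3. Return to the generalization error**

The matrix Chernoff inequality [19, Theorem 1.1] shows that if $x^\top\Sigma^+x\le B$, then $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ except with probability $2p\,e^{-n_T/(8B)}$. Here that probability is at most $2p\,e^{-(\log n)^2/16}$. By Lemma 5.1, applied with $b+2$, the exceptional event contributes at most $C/n$ to $R(\lambda')$.

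Outside this event, the squared empirical and population norms of a linear function agree within a factor $2$. Step 2 and Jensen's inequality now give
$$R(\lambda')\le C\Big(\frac{\sqrt{R^*}}{\rho}+\rho^2\gamma^2R^*+\frac1n\Big)\le C\gamma^2\bar R^{2/3}.\qquad∎$$

## 3 Theorem 3 for arbitrary estimators

**Theorem 3.** *Suppose Assumption SPN holds. There is an absolute constant $C_0$ with the following property. For all $K\ge2$ and $c,\varepsilon>0$, there is a constant $A$ such that, for every estimator with running time $n^c$, each statement below holds for infinitely many $n$.*

*(a) Some quadratic problem with $J\le A\log n/\log\log n$ has $R^*\le C_0/n$, while the estimator has risk at least $1/16$.*

*(b) Some regular quadratic problem with $J\le A\log n/\log\log n$ has $R^*\le C_0/n$, while the estimator has risk at least $n^{-2/3-\varepsilon}$.*

*(c) Some regular quadratic problem with $J\le A\log n$ has $R^*\le C_0/n$, while the estimator has risk at least $n^{-\varepsilon}$.*

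*In all three cases $g^*$ is linear and $\operatorname{Var}(y\mid x)\in[3/4,1]$.*

In particular, under Assumption SPN, no estimator attains the risk bound of Theorem 1 in time $n^{O(1)}(\log n)^{o(J)}$.

**Proof**

Fix $w$ and let $L\to\infty$. Put
$$M=L^{c_0},\qquad n=(KM)^{6d}.$$
Here $c_0\ge1$ is an absolute integer, specified in Section 4. The integer $d$ is large and depends only on $\varepsilon$. Neither depends on $w$. Exponents written $O(1)$ are absolute, and all estimates hold once $L$ is large in terms of $w,K,\varepsilon$.

**1. Turn an estimator into a parity learner**

Consider a family of problems indexed by a secret $s$ and a table $Z$ with rows $z^{(1)},\dots,z^{(N)}\in\{\pm1\}^L$, where $N\le n^3$. Write $\chi_i=\chi_s(z^{(i)})$. Suppose that, for some rationals $\pi,\alpha\in(0,1]$:

- The penalties and $\mu$ depend only on $Z$. The law $\mu$ has $N$ distinct *query points*, each of mass $\pi/N$.
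- At query point $i$, the response is $\pm1$ with mean $\alpha\chi_i/2$. Elsewhere, its law does not depend on $s$.
- Given $Z$, one can compute the penalties, and sample the covariates and the non-query responses, in time $n^{O(1)}$.

Suppose also that one of the following holds:
$$\alpha=1\ \text{ and }\ \frac{n^2\pi^2}{N}\to0,\qquad\text{or}\qquad\alpha\le\frac1L\ \text{ and }\ \frac{\alpha^2n}{N}\le\frac1{L^2}.\tag{1}$$

*Claim.* If an estimator with running time $n^c$ has risk at most $\pi\alpha^2/8$ on the whole family, then $s$ can be recovered with probability $2/3$ in time $n^{c+O(1)}$.

Let $S_i$ be the sum of the responses observed at query point $i$. Condition (1) implies
$$\Pr\big(\max_i\alpha|S_i|>1\big)\to0,\qquad\max_i E\,\alpha|S_i|\to0.\tag{2}$$
In the first case, with probability tending to one no query point is sampled twice, and $E|S_i|\le n\pi/N\to0$. In the second, $|E\alpha S_i|\le1/(2L^2)$ and $\operatorname{Var}(\alpha S_i)\le L^{-2}$. Bernstein's inequality then gives $\Pr(\alpha|S_i|>1)\le2e^{-L/8}$, and a union bound finishes the proof of (2).

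We now simulate a data set. Draw $N$ noisy examples, and use their vectors as the table $Z$. Draw the covariates and the non-query responses directly.

Suppose query point $i$ occurs $t$ times. Let $p_\pm$ be the law of $t$ independent signs with mean $\pm\alpha/2$. For $Y\in\{\pm1\}^t$ with sum $S$, put
$$\Delta(Y)=\frac{p_+(Y)-p_-(Y)}{p_+(Y)+p_-(Y)}=\tanh\big(S\operatorname{artanh}(\alpha/2)\big),$$
so that $|\Delta(Y)|\le\alpha|S|/2$. Draw $Y'\sim p_+$, and abort if $|\Delta(Y')|>1/2$. Otherwise, multiply $Y'$ by the noisy label of row $i$ and by an independent sign of mean $2\Delta(Y')$.

The product of these two signs has mean $\chi_i\Delta(Y')$. So a given $Y$ with $|\Delta(Y)|\le1/2$ is produced with probability
$$\big(p_+(Y)+p_-(Y)\big)\frac{1+\chi_i\Delta(Y)}2=p_{\chi_i}(Y).$$
By (2), the simulation is correct up to $o(1)$ in total variation. Drawing from rational laws with fair bits adds a negligible error.

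Pick a uniform index $I$. Run the estimator at query point $I$, multiply its output by $2/\alpha$, and truncate to $[-1,1]$. Call the result $h$, with $h=0$ after an abort. The risk bound gives $E(h-\chi_I)^2\le1/2+o(1)$, so $Eh\chi_I\ge1/4-o(1)$.

Now replace the noisy label of row $I$ by a fair coin. This changes the law of the simulation by at most $E\alpha|S_I|=o(1)$. We obtain a procedure that receives an *unlabelled* uniform vector $z^{(I)}$ and satisfies $Eh\chi_s(z^{(I)})\ge1/5$.

To test whether a coordinate $l$ belongs to $s$, draw one more noisy example. Flip its $l$th coordinate, use the result as $z^{(I)}$, and multiply $h$ by the label of the example. The mean of the product is at least $1/10$ if $l\notin s$, and at most $-1/10$ if $l\in s$. Repeating this $O(\log L)$ times for each $l$ proves the claim.

**2. Write the parity as a product of orthogonal matrices**

We will use two choices of parameters:
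$$(q,\delta)=\big(\lfloor\sqrt{\log L}\rfloor,\,1\big)\qquad\text{or}\qquad(q,\delta)=(2,\,n^{-2}).\tag{3}$$
Let $m$ be the least integer with $W=q^m>L$. Index the basis of $\mathbb R^W$ by the residues modulo $W$. Let $\mathsf Se_t=e_{t+1}$ and $\mathsf De_t=z_te_t$, where $z_t=1$ for $t\notin\{1,\dots,L\}$. Then
$$\mathsf S^{-s_h}\mathsf D\,\mathsf S^{s_h}e_0=z_{s_h}e_0 .$$

Expand $s_h$ in base $q$. Each of $\mathsf S^{\pm s_h}$ becomes a product of $m$ factors, each depending on one digit. Absorb $\mathsf D$ into a neighboring factor. With $\ell=2wm$, we obtain signed permutation matrices $U_l(t)$, for $1\le l\le\ell$ and $0\le t<q$, such that
$$U_\ell(t_\ell)\cdots U_1(t_1)\,e_0=\chi_s(z)\,e_0.\tag{4}$$
The matrices $U_l(t)$ depend only on $z$, and the digits $t_l$ depend only on $s$.

**3. Let two penalty parameters select one of $q$ matrices**

Fix $l$. For $\eta=(a,a')\in\mathbb R^{2W}$, define symmetric matrices $T_t$ by
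$$\eta^\top T_t\eta=\|a'-U_l(t)a\|_2^2+\delta\|\eta\|_2^2 .$$
Their eigenvalues lie in $[\delta,3]$. Let $\Gamma=64/\delta$, and define the $q\times q$ matrix
$$\mathsf H_{tu}=\big(\Gamma^{t-u}+\Gamma^{u-t}\big)^{-1}.$$
The absolute row sums of $2\mathsf H-I$ are at most $4/(\Gamma-1)\le\delta/15$. Hence those of $\mathsf H^{-1}/2-I$ are at most $\delta/14$. It follows that the rational matrices
$$B_u=\sum_t(\mathsf H^{-1})_{ut}T_t$$
satisfy $\|B_u-2T_u\|\le3\delta/7$ in operator norm. In particular, $\delta I\preceq B_u\preceq7I$.

Introduce auxiliary vectors $\xi_0,\dots,\xi_{q-1}\in\mathbb R^{2W}$ and two positive semidefinite forms,
$$Q^+=\sum_u\Gamma^{-u}(\eta-\xi_u)^\top B_u(\eta-\xi_u),\qquad Q^-=\sum_u\Gamma^u\,\xi_u^\top B_u\xi_u .$$
Minimizing over each $\xi_u$, as for two resistors in series, gives the exact identity
$$\min_\xi\big(\Gamma^tQ^++\Gamma^{-t}Q^-\big)=\sum_u\mathsf H_{tu}\,\eta^\top B_u\eta=\eta^\top T_t\eta.\tag{5}$$

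**4. Chain the selectors**

Take vectors $a_0,\dots,a_\ell\in\mathbb R^W$, with $a_0=\sigma e_0$ for a scalar $\sigma$. Apply Step 3 to each pair $(a_{l-1},a_l)$, with separate auxiliary vectors. This gives $J=2\ell$ forms $Q_j$ that depend only on $z$. Their weights $\omega_j(s)$ are the numbers $\Gamma^{\pm t_l}$, which depend only on $s$.

After minimizing as in (5), substitute $a_l=U_l(t_l)\cdots U_1(t_1)\tilde a_l$. The weighted sum splits into $W$ copies of the scalar form
$$\sum_{l=1}^\ell\big[(r_l-r_{l-1})^2+\delta(r_{l-1}^2+r_l^2)\big],$$
one for each coordinate of the $\tilde a_l$. Write its minimum over $r_1,\dots,r_{\ell-1}$ as $e\,r_0^2+f'(r_\ell-\kappa r_0)^2$.

Testing the constant sequence gives $e\le2\delta\ell$. Taking $r_0=0$ and $r_\ell=1$ gives $1/\ell\le f'\le2$. The minimizer with $r_0=1$ and free $r_\ell$ satisfies
$$r_{\ell-1}=(1+\delta)r_\ell,\qquad r_{l-1}=(2+2\delta)r_l-r_{l+1}.$$
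By backward induction, $r_l\le r_{l-1}\le4r_l$, so $4^{-\ell}\le\kappa\le1$. For the first choice in (3), $\ell=o(\log L)$, and hence $\kappa=L^{-o(1)}$. For the second, $(1-\kappa)^2\le\ell e\le2\delta\ell^2$, and hence $\kappa\ge1/2$.

Write the zeroth coordinate of $a_\ell$ as $\kappa\tau$. By (4), the zeroth coordinate of $\tilde a_\ell$ is $\chi_s(z)\kappa\tau$. Collect all variables as $\zeta=(\sigma,\tau,\zeta')$ and put $f=f'\kappa^2$. We have proved
$$\min_{\zeta'}\sum_j\omega_j(s)Q_j(\zeta)=e\,\sigma^2+f\big(\tau-\chi_s(z)\sigma\big)^2,\qquad 0\le e\le\delta L,\quad\frac1L\le f\le2.\tag{6}$$
The numbers $e$ and $f$ depend on neither $z$ nor $s$.

The dimension of $\zeta$ is at most $L^2$. Up to absolute constants, the eigenvalues of $\sum_jQ_j$ lie between $\delta\kappa^2\Gamma^{1-q}$ and $q\Gamma^{q-1}$. Therefore:

- For the first choice in (3), these eigenvalues and the weights lie in $[1/L,L]$, and $J\le11w\log n/\log\log n$.
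- For the second, the eigenvalues lie in $[n^{-5},n^3]$, the weights lie in $[n^{-3},n^3]$, and $J\le8w\log n$.

**5. Build the regression problem and bound its oracle risk**

Take one copy $\zeta_i=(\sigma,\tau_i,\zeta_i')$ of these variables for each row of $Z$, with $\sigma$ shared. Let $\theta$ collect them, and set
$$P_j(\theta)=\sum_{i=1}^NQ_j^{z^{(i)}}(\zeta_i).$$

With probability $1/2$, the covariate is the vector with $x^\top\theta=\sigma$, and $y=\pm1$ has mean $1/2$. Otherwise the covariate is a uniform query point, with $x^\top\theta=\alpha\tau_i$, and $y=\pm1$ has mean $\alpha\chi_i/2$. Thus $\pi=1/2$, the function $g^*$ is linear, and the conditional variance lies in $[3/4,1]$.

Take $\lambda=(\nu\alpha^2/f)\,\omega(s)$, for a number $\nu>0$ chosen below. Put $u_i=\alpha\chi_i\tau_i$. Let $m_0,m_i$ be the frequencies of the design points in the training set. Let $\bar y_0$ be the mean response at the first point, and let $\bar y_i$ be the mean of $\chi_iy$ at query point $i$. Empty means are zero. By (6), the fit minimizes
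$$m_0(\bar y_0-\sigma)^2+\sum_im_i(\bar y_i-u_i)^2+\nu\sum_i(u_i-\alpha\sigma)^2+\beta_0\sigma^2,\qquad\beta_0=\frac{\nu\alpha^2Ne}{f}.$$
With $m_i'=m_i\nu/(m_i+\nu)\le m_i$, the solution is
$$\hat\sigma=\frac{m_0\bar y_0+\alpha\sum_im_i'\bar y_i}{m_0+\alpha^2\sum_im_i'+\beta_0},\qquad\hat u_i=\frac{m_i\bar y_i+\nu\alpha\hat\sigma}{m_i+\nu}.$$

The event $m_0<1/4$ is exponentially unlikely, so by Lemma 5.1 it contributes $o(1/n)$ to the risk. Given covariates with $m_0\ge1/4$, the estimate $\hat\sigma$ of $1/2$ has bias at most $2\beta_0$ in absolute value and variance at most $16/n_T$. Moreover,
$$\Big|\hat u_i-\frac\alpha2\Big|\le\Big|\hat\sigma-\frac12\Big|+\frac{m_i}{m_i+\nu}\Big|\bar y_i-\frac\alpha2\Big|.$$
The last term has conditional second moment at most $\min\{m_i/(n_T\nu^2),\mathbf 1(m_i>0)\}$. Averaging over $i$ gives, for an absolute constant $C_1$,
$$R(\lambda)\le C_1\Big[\frac1n+\big(\nu\alpha^2N\delta L^2\big)^2+\min\Big\{\frac1{nN\nu^2},\frac nN\Big\}\Big].\tag{7}$$

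**6. Choose the parameters**

| Case | Choice in (3) | $N$ | $\alpha$ | $\nu$ | $\pi\alpha^2/8$ |
|---|---|---|---|---|---|
| (a) | first | $n^3$ | $1$ | $n^{-4}$ | $1/16$ |
| (b) | first | $n^{1/3}$ | $n^{-1/3}/M$ | $n^{-1/6}$ | $n^{-2/3}/(16M^2)$ |
| (c) | second | $n/M^2$ | $M^{-2}$ | $1$ | $1/(16M^4)$ |

In each row, every term in the bracket of (7) is at most $1/n$, and condition (1) holds. The bounds at the end of Step 4 show that the problem meets our size restrictions with $b=5$, and that $\lambda\in[n^{-5},n^5]^J$. Hence $R^*\le C_0/n$ with $C_0=3C_1$.

In (b) and (c) we have $x^\top\Sigma^+x\le2N\le n/\log^2n$, so these problems are regular. For $d$ large, the last column is at least the risk stated in the theorem.

Suppose an estimator with running time $n^c$ had risk below the stated value on the whole family, for all large $L$. Step 1 would recover $s$ in time $n^{c+O(1)}\le L^{c'}$, where $c'$ does not depend on $w$. Choosing $w$ from Assumption SPN for this $c'$ gives a contradiction. Take $A=11w$. ∎

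## 4 Theorem 4 for multiple ridge and elastic net penalties

In Theorem 3 the hard problem is stored in the penalties. It can instead be stored in the design.

**Theorem 4.** *Suppose Assumption SPN holds. For all $K\ge2$ and $c,\varepsilon>0$, there is a constant $A$ such that every estimator with running time $n^c$ has risk at least $n^{-1/2-\varepsilon}$, for infinitely many $n$, on each of the following:*

*(a) some multiple ridge problem with $J\le A\log n/\log\log n$;*

*(b) some multiple elastic net problem with $J\le A$.*

*These problems have $p\le n$, linear $g^*$ and $R^*\le1/n$. Their noise vanishes on part of the design.*

For bounded $J$, grid search tunes the elastic net in polynomial time and attains the risk bound of Theorem 1. This follows from Lemmas 5.1 and 5.2 and the polynomial solvability of convex quadratic programs [20]. Together with Theorems 1–4, it completes the opening table.

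**Proof**

We keep $w,L,M,n$ from Section 3. Put $r=2$ in case (a) and $r=1$ in case (b).

**1. Reduce both cases to one property**

From $z$ we will compute rational matrices $F_1,\dots,F_J$ acting on $\zeta=(\sigma,\tau,\zeta')$. Their vertical stack $F$ will have $M$ rows, after padding with zeros, and full column rank, with singular values in $[1/M,M]$. The weights $\omega_j(s)\in[1/M,M]$ will not depend on $z$. Write
$$\Phi(\zeta)=\sum_j\omega_j(s)\|F_j\zeta\|_r^r .$$
We need a point $\zeta^*$ with $\sigma=1$, $\tau=\chi_s(z)$ and $\|\zeta^*\|_2\le M$, such that
$$\Phi(\zeta)-\Phi(\zeta^*)\ge\frac1M|\tau-\chi_s(z)|^r\qquad\text{whenever }\sigma=1.\tag{8}$$

For $r=2$, use the forms $Q_j$ with the first choice in (3). Symmetric Gaussian elimination writes each $Q_j$ as a sum of squared rational linear forms with positive rational coefficients. Each coefficient $u/v=uv/v^2$ is a short sum of rational squares, by the binary expansion of $uv$. Hence $Q_j(\zeta)=\|F_j\zeta\|_2^2$, with $L^{O(1)}$ rows in total. Property (8) follows from (6), and $\|\zeta^*\|_2^2\le L^2e\le L^3$. We take $c_0$ large enough for the bounds in this step and the next.

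**2. Construct the matrices for $r=1$**

Let $\zeta'$ consist of variables $a_{ht}$, for $1\le h\le w$ and $1\le t\le L$, and $c_k$, for $0\le k<w$. In this step set $z_0=0$, and define the linear form
$$\mathsf N=\frac12\sum_h\Big(\sigma-\sum_t(z_t-z_{t-1})a_{ht}\Big).$$
We use $J=w+1$ groups, with weights $(s_1,\dots,s_w,1)$:
$$\begin{aligned}\Phi={}&\sum_hs_h\sum_t|a_{ht}-\sigma|\;+\;|\sigma|+\sum_{h,t}\big(t-\tfrac12\big)|a_{ht}|\\&+\frac1{4w}\sum_k\big(|c_k|+|c_k-\sigma|+|c_k-\mathsf N+k\sigma|\big)+\frac1{16w}\Big|\tau-\sigma+2\sum_k(-1)^kc_k\Big|.\end{aligned}$$
The last group alone bounds $\|\zeta\|_2$ up to a factor depending on $w$. This gives the lower bound on the singular values, and the upper bound is clear.

Set $\sigma=1$. The first line is minimized at $a_{ht}^*=\mathbf 1(t\le s_h)$, and it exceeds its minimum by at least $\|a-a^*\|_1/2$. At $a^*$, the form $\mathsf N$ equals $\mathsf N^*=\#\{h:z_{s_h}=-1\}$. In general $|\mathsf N-\mathsf N^*|\le\|a-a^*\|_1$, so replacing $\mathsf N$ by $\mathsf N^*$ changes the second line by at most $\|a-a^*\|_1/4$.

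After this replacement, the three terms containing $c_k$ in the first sum of that line are minimized at the median $c_k^*=\mathbf 1(\mathsf N^*>k)$. They exceed their minimum by at least $|c_k-c_k^*|$. Finally,
$$1-2\sum_k(-1)^kc_k^*=(-1)^{\mathsf N^*}=\chi_s(z).$$
Combining these facts,
$$\Phi(\zeta)-\Phi(\zeta^*)\ge\frac{\|c-c^*\|_1}{4w}+\frac{|\tau-\chi_s(z)|-2\|c-c^*\|_1}{16w}\ge\frac{|\tau-\chi_s(z)|}{16w}.$$
This proves (8).

**3. Store the matrices in the design**

Let $N=n/M^3$ and $\pi=n^{-1/2}M^{-2}$. The vector $\theta$ has one block in $\mathbb R^M$ for each row of $Z$. In every block, the coordinates corresponding to the rows of $F_j$ belong to group $j$.

Consider block $i$, with its matrix $F$, and write $v$ for $n^2$ times this block of $\theta$. We specify its design points through the values of $x^\top\theta$.

- There are $M$ *control points* given by the coordinates of $(I-FF^+)v$. Their response is $0$.
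- One more control point is given by $\sigma(F^+v)$. Its response is $1$.
- The query point is given by $\tau(F^+v)/2$. Its response is $\pm1$ with mean $\chi_i/2$.

The query points have total mass $\pi$. The control points share the rest equally, so each has mass $\mu_0\ge M^2/(4n)$. The regression function is linear, with $v=F\zeta^*$ in each block. Since $n^2\pi^2/N=1/M$, condition (1) holds with $\alpha=1$.

**4. Bound the oracle risk**

Take $\lambda=n^{2r-5}\omega(s)\in\Lambda$. The training criterion separates over the blocks. The penalty on one block is $n^{-5}\Psi(v)$, where
$$\phi(v)\le\Psi(v)\le\phi(v)+n^{-2}M\|v\|_2^2,\qquad\phi(v)=\sum_j\omega_j(s)\|v^{(j)}\|_r^r .$$
Note that $\phi(F\zeta)=\Phi(\zeta)$.

By the Chernoff bound, every control point has training frequency at least $\mu_0/2$, except with probability $ne^{-M^2/64}$. By Lemma 5.1, the exceptional event contributes $o(1/n)$. We work outside it.

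Let $m_i$ and $\bar y_i$ be the frequency and mean response of query point $i$. Define $\zeta^\circ=\zeta^*$ if $m_i=0$. Otherwise, obtain $\zeta^\circ$ from $\zeta^*$ by resetting $\tau$ to $2\bar y_i$. Then $F\zeta^\circ$ fits the mean response at every sampled point of the block. Let $\varrho$ be the Euclidean norm of the $M+1$ control residuals of the fitted block $\hat v$. Comparing $\hat v$ with $F\zeta^\circ$ gives
$$\frac{\mu_0}2\varrho^2+m_i\Big(\frac{\tau(F^+\hat v)}2-\bar y_i\Big)^2+n^{-5}\Psi(\hat v)\le n^{-5}\Psi(F\zeta^\circ)\le n^{-5}M^{O(1)}.\tag{9}$$
Take $d$ so large that every factor $M^{O(1)}$ here and below is at most $\sqrt n$.

*Control points.* By (9), they contribute at most $Nn^{-5}M^{O(1)}=o(1/n)$ to the risk.

*Sampled query points.* Here $m_i\ge1/n$, so (9) bounds the prediction by $2$ in absolute value. The expected number of such points is at most $n\pi$. They contribute at most $9n\pi^2/N=9/(Mn)$.

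*Unsampled query points.* Here (9) gives $\varrho\le n^{-2}M^{O(1)}$ and $\Psi(\hat v)\le\Psi(F\zeta^*)$. In particular, $\|\hat v\|_2\le M^{O(1)}$. Let $\zeta$ be $F^+\hat v$ with $\sigma$ reset to $1$. Then $\|F\zeta-\hat v\|_2\le(1+M)\varrho$. The function $\phi$ is $M^{O(1)}$-Lipschitz on the ball in question, so
$$\Phi(\zeta)\le\phi(\hat v)+n^{-2}M^{O(1)}\le\Phi(\zeta^*)+n^{-2}M^{O(1)}.$$
By (8), the squared prediction error is at most $n^{-2}M^{O(1)}=o(1/n)$.

Thus $R^*\le1/n$ for large $L$.

**5. Apply the reduction**

For $d$ large, $\pi/8\ge n^{-1/2-\varepsilon}$. Apply the claim in Step 1 of Section 3, and choose $w$ from Assumption SPN as before. ∎

## 5 Appendix

### 5.1 Lemma: Bounded and Lipschitz fits

*For each of the three families, every training set $T$, and all $\lambda,\lambda'\in\Lambda$,*
$$\|\hat\theta_T(\lambda)\|_2\le n^b,\qquad\|\hat\theta_T(\lambda)-\hat\theta_T(\lambda')\|_2\le n^C\|\lambda-\lambda'\|_2 .$$

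**Proof**

The function $\sum_j\lambda_jP_j(\theta)-n^{-2b}\|\theta\|_2^2$ is convex and nonnegative. The training criterion is at most $1$ at $\theta=0$, which gives the first bound.

Let $\theta,\theta'$ be the two fits. Adding the strong convexity inequalities for the two criteria gives
$$2n^{-2b}\|\theta-\theta'\|_2^2\le\sum_j(\lambda_j-\lambda_j')\big(P_j(\theta')-P_j(\theta)\big).$$
Each $P_j$ is $n^C$-Lipschitz on the ball of radius $n^b$, and the second bound follows. ∎

### 5.2 Lemma: Selection from a finite set

This is a variant of the standard hold-out bound [21, Chapter 7].

*Let $\mathcal G$ be a fixed finite set of positive penalty vectors, and let $\lambda_0$ be any fixed positive penalty vector. Suppose $\tilde\lambda\in\mathcal G$ always satisfies $\mathrm{CV}(\tilde\lambda)\le\mathrm{CV}(\lambda_0)+\Delta$, where $\Delta\ge0$. Then for $a\in(0,1]$,*
$$E\|\hat g_{MCV}-g^*\|^2\le(1+a)\big(R(\lambda_0)+\Delta\big)+\frac{32\log|\mathcal G|}{a\,n_V}.$$

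**Proof**

Fix a fold $k$ and condition on $D_{-k}$. Let $h_\lambda=\hat g_{D_{-k}}(\cdot|\lambda)-g^*$, and let $\bar h_\lambda$ be the error of the truncated fit. Then $|\bar h_\lambda|\le\min\{|h_\lambda|,2\}$. Put $u=a/4$ and
$$X_\lambda=2\langle\epsilon,h_\lambda\rangle_{D_k}-u\|h_\lambda\|_{D_k}^2,\qquad Y_\lambda=(1-u)\|\bar h_\lambda\|^2-\|\bar h_\lambda\|_{D_k}^2 .$$

Given the covariates, each error is centered and lies in an interval of length $2$. Hoeffding's lemma therefore gives $Ee^{un_VX_\lambda/2}\le1$. Any random variable $V\in[0,4]$ satisfies $Ee^{-tV}\le e^{-t(1-2t)EV}$ for $t\ge0$. Taking $V=\bar h_\lambda^2(x)$ and $t=u/2$ gives $Ee^{un_VY_\lambda/2}\le1$. Hence $E\max_{\mathcal G}X_\lambda$ and $E\max_{\mathcal G}Y_\lambda$ are both at most $2\log|\mathcal G|/(un_V)$.

For every $\lambda$,
$$(1-u)^2\|\bar h_\lambda\|^2\le\big(\|h_\lambda\|_{D_k}^2-2\langle\epsilon,h_\lambda\rangle_{D_k}\big)+X_\lambda+(1-u)Y_\lambda .$$
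Evaluate this at $\tilde\lambda$ and average over $k$. The first term on the right averages to $\mathrm{CV}(\tilde\lambda)-\|\epsilon\|_D^2$, whose expectation is at most $R(\lambda_0)+\Delta$. The result follows from convexity of the squared norm and $(1-u)^{-2}\le1+a\le2$. ∎

## References

1. *Almost-Cross-Validation Theorem.* Note dated November 5, 2016.
2. G. Lecué and C. Mitchell. Oracle inequalities for cross-validation type procedures. *Electronic Journal of Statistics*, 2012.
3. J. Feng and N. Simon. An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. *Statistica Sinica*, 2020. arXiv:1903.12297.
4. Y. Bengio. Gradient-based optimization of hyperparameters. *Neural Computation*, 2000.
5. V. Feldman, P. Gopalan, S. Khot and A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM Journal on Computing*, 2009.
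6. G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 2015.
7. W. Stephenson, Z. Frangella, M. Udell and T. Broderick. Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. *NeurIPS*, 2021.
8. K. Blechschmidt, J. Giesen and S. Laue. Tracking approximate solutions of parameterized optimization problems over multi-dimensional (hyper-)parameter domains. *ICML*, 2015.
9. E. Ndiaye, T. Le, O. Fercoq, J. Salmon and I. Takeuchi. Safe grid search with optimal complexity. *ICML*, 2019.
10. M.-F. Balcan, M. Khodak, D. Sharma and A. Talwalkar. Provably tuning the ElasticNet across instances. *NeurIPS*, 2022.
11. D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.
12. Y. Zhang, M. Wainwright and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.
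13. R.-D. Buhai, J. Ding and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. *COLT*, 2024.
14. A. Cohen, R. DeVore and C. Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's. *Analysis and Applications*, 2011.
15. M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 1994.
16. D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 1989.
17. M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.
18. J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation*, 1992.
19. J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
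20. M. Kozlov, S. Tarasov and L. Khachiyan. Polynomial solvability of convex quadratic programming. *Soviet Mathematics Doklady*, 1979.
21. L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.
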